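# The Minimax MSE of IEEE 1588 Phase Synchronization over Long Switch Cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase offset estimators for IEEE 1588 commonly filter timestamps by their mean or their minimum. We ask for which path lengths these filters are optimum, and what is optimum when they are not. For $P$ message exchanges across $N$ switches, each idle with probability $q$, we find the minimax mean squared error in closed form. The relative error of the formula tends to zero as $N\to\infty$, uniformly in $P$. The sample mean is asymptotically minimax if and only if $Pq^N\to0$. For $P\ge2$, the sample minimum is asymptotically minimax if and only if $PN^4q^{2N}\to\infty$, which requires roughly the square of the number of exchanges needed to see an unqueued packet. Between these thresholds, both filters can lose a factor exponential in $N$. A rule that selects one of the two, using only the mean and variance of the delay, is asymptotically minimax for every $P$. We also quantify the value of knowing the fixed delay, and show that equal spacing of boundary clocks can be far from optimum.

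## I. Introduction

Cellular base stations must agree on time to about a microsecond, and they often obtain it through the IEEE 1588 protocol over a packet-switched backhaul. The main source of error is the queuing delay that timing packets collect at intermediate switches. On a short path, some *lucky* packets meet no queue, which favors the sample minimum. On a long path, the total delay is nearly Gaussian, which favors the sample mean. Hadžić and Morgan [2] compared such filters and proposed choosing among them adaptively.

Guruswamy, Blum, Kishore and Bordogna [1] derived the minimax phase offset estimator, a form of the Pitman estimator [3]. It requires the full delay distribution, and its mean squared error (MSE) is evaluated numerically. They showed that the minimax MSE $\rho(N)$ across $N$ switches satisfies $\rho(nL)\ge n\rho(L)$, and remarked that general trends in the gap to conventional filters may be hard to predict. Later work is surveyed in [4]. The strongest result on the dependence on $N$ that we know is due to Kagan, Yu, Barron and Madiman [5], and implies that $\rho(N)/N$ is nondecreasing. Neither inequality gives the size of $\rho(N)$.

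In this paper we determine $\rho(N)$ up to a factor $1+o(1)$, for all numbers of exchanges at once. Section II gives the model. Section III treats one direction of the path and presents a simple estimator that attains the minimax MSE asymptotically. Section IV covers the three observation models of [1] and allows timestamp errors. Section V applies the formula to the placement of boundary clocks. Section VI determines when the mean and minimum filters are optimum.

General location theory does not supply these results. Classical asymptotics [6] fix the noise law and let $P\to\infty$, and here the Fisher information is infinite for every $N$. Recent finite-sample results [7]–[9] bound the error at a prescribed confidence level. In particular, [7] notes that a narrow spike in the noise helps only once the sample is large enough to hit it. The MSE in our problem is decided by the event that no packet is lucky, which can be arbitrarily rare. To our knowledge, the formula and the second threshold are new.

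## II. System Model

As in [1], a slave clock with phase offset $\delta$ observes the timestamp differences

$$y_{i,1}=d+\delta+w_{i,1},\qquad y_{i,2}=d-\delta+w_{i,2},\qquad i=1,\dots,P. \tag{1}$$

Here $d$ is the fixed delay, and $w_{i,k}$ is the queuing delay in direction $k$. There are three observation models.

1. *K-model:* $d$ is known.
2. *S-model:* $d$ is unknown.
3. *M-model:* $d$ is unknown, and $B$ past blocks of the form (1) are also available. They share $d$, but each has its own unknown offset.

We write $\rho_K,\rho_S,\rho_M$ for the corresponding minimax MSEs for $\delta$.

Each $w_{i,k}$ is the sum of $N$ single-node delays. We assume the following.

(i) All single-node delays are independent. Within a direction they are copies of a variable $X\ge0$, whose law is known and does not depend on $N$. Its mean is $m$ and its variance is $\sigma^2$.

(ii) $\Pr(X=0)=q\in(0,1)$, and the remaining mass has a density $u$ on $(0,\infty)$. The function $u(x)e^{-\kappa x}$ is nonincreasing for some $\kappa\ge0$, and $u(0+)<\infty$.

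(iii) $\mathrm E\,e^{sX}<\infty$ for some $s>0$.

The two directions may have different laws, which we mark by a subscript $k$ when needed.

These assumptions hold for independent cross traffic under strict priority queuing. There $1-q$ is the load. A timing packet that finds the link busy waits for a residual transmission time, whose density is nonincreasing. Unlike the analysis in [1], we keep the atom at zero.

An estimator is *shift invariant* if shifting the data by a change of parameters shifts the estimate by the change in the estimand. We use a classical fact, which does not need densities [10], [11]. In a full-rank linear location model whose noise has finite variance, the best shift invariant estimator $T$ is minimax. It is the least squares estimator minus the conditional mean of its error given the residuals. Hence $T$ is unbiased, and at parameter zero every shift invariant $T'$ satisfies

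$$\mathrm E\,T'^2=\mathrm E\,T^2+\mathrm E(T'-T)^2. \tag{2}$$

## III. Minimax Estimation in One Direction

Consider estimating $\theta$ from $y_i=\theta+w_i$, $i=1,\dots,P$, where the $w_i$ are independent copies of $W=X_1+\dots+X_N$. Let $V=V(N,P)$ be the minimax MSE. All limits are taken as $N\to\infty$. The positive constants $c,C$ do not depend on $N$ or $P$. Proofs are in the appendix.

Let $g$ be the density of $W$ given $W>0$. Define

$$v=\frac{N\sigma^2}{P},\qquad p=(1-q^N)^P,\qquad a=Nq^{N-1}u(0+),\qquad r=Pa.$$

Thus $v$ is the variance of the sample mean, and $p$ is the probability that no packet is lucky. The number $r$ is the expected number of observations per unit length just above $\theta$. Define also

$$\ell=\log(N^4P),\qquad t=\sqrt{v\ell},\qquad z=rt,\qquad \gamma(z)=\int_0^z x^2e^{-x}\,dx .$$

**Definition 1 (Switching estimator).** Let $y_{\min}$ and $\bar y$ be the sample minimum and mean. Set

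$$\hat\theta=\begin{cases}y_{\min},&\text{if } y_{\min}\text{ occurs more than once, or } y_{\min}\le \bar y-Nm+t,\\ \bar y-Nm,&\text{otherwise.}\end{cases}$$

This estimator is shift invariant and takes $O(P)$ operations. It uses only $N$, $m$ and $\sigma^2$.

Our lower bounds rest on two lemmas. The first describes the packets that are not lucky.

**Lemma 1.** (a) For $w,x>0$,

$$g(w+x)\le e^{CNx}g(w),\qquad \frac{a\,u(x)}{u(0+)}\le(1-q^N)g(x)\le a\,e^{CNx}.$$

(b) There is a bounded function $\omega$, independent of $N$ and with $\omega(0+)=0$, such that uniformly in $h>0$,

$$D(h):=\int_{\mathbb R}\Big(\sqrt{g(w+h)}-\sqrt{g(w)}\Big)^2dw\le(1+o(1))\frac{h^2}{4N\sigma^2}+\big(C+N\omega(h)\big)ah .$$

The second is a known Hellinger form of the Cramér–Rao inequality [12].

**Lemma 2.** Suppose that a statistic $T$ has the same variance under laws $Q_0$ and $Q_1$, and that its two means differ by $h$. If $H^2=\int(\sqrt{dQ_0}-\sqrt{dQ_1})^2$, then

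$$\operatorname{var}T\ge\frac{h^2}{4}\big(H^{-2}-1\big).$$

We can now state the main result.

**Theorem 1 (Minimax MSE).** Uniformly over all $P\ge1$, both $V(N,P)$ and the MSE of the switching estimator equal $(1+o(1))\,p\,\Phi$, where

$$\Phi=ve^{-z}+\frac{\gamma(z)}{r^2}. \tag{3}$$

The formula can be read as follows. Samples that contain a lucky packet contribute a negligible share of the MSE. In the other samples, the error of $y_{\min}$ behaves near zero like an exponential variable of rate $r$. If it exceeds $t$, the mean is used, at cost $v$. If it is below $t$, the earliest packet is mistaken for a lucky one, which gives the second term. Theorem 1 shows that no estimator avoids this second cost. The mechanism resembles that of hard thresholding for sparse normal means [13].

Since $z\asymp q^NN^{3/2}\sqrt{P\ell}$, the two extreme cases are

$$V\sim\frac{N\sigma^2}{P}(1-q^N)^P\quad\text{if } PN^6q^{2N}\to0,\qquad V\sim\frac{2(1-q^N)^P}{P^2a^2}\quad\text{if } PN^4q^{2N}\to\infty. \tag{4}$$

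The first case includes $Pq^N\le N^2$. If instead $Pq^N>N^2$, then $\gamma(z)\le z^2$ gives $p\Phi/v\le(1+\ell)e^{-Pq^N}\to0$. Hence, uniformly in $P$,

$$V/v=\exp(-Pq^N)+o(1). \tag{5}$$

## IV. Application to Phase Offset Estimation

Under the S-model, the two directions are independent problems with locations $d\pm\delta$. Therefore $\rho_S=(V_1+V_2)/4$.

**Corollary 1.** Uniformly over all $P\ge1$,

$$\rho_S=(1+o(1))\,\frac{p_1\Phi_1+p_2\Phi_2}{4}.$$

Half the difference of the two switching estimators attains this value.

We next compare the three models in the range where the expected number of lucky packets is bounded. Here we also allow each observation an independent Gaussian timestamp error with mean zero and known variance $\epsilon^2\ge0$.

Call the observations of block $j$ in direction $k$ a *group*, with $j=0$ for the current block. Let $J_{jk}\sim\mathrm{Binomial}(P,q_k^N)$ be its number of lucky packets, and put

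$$U_{jk}=\big(1/v_k+J_{jk}/\epsilon^2\big)^{-1}.$$

For $\epsilon=0$ this means $U_{jk}=v_k\mathbf 1\{J_{jk}=0\}$. Let $R=0$ in the K-model and $R=\infty$ in the S-model. In the M-model let $1/R=\sum_{j=1}^B(U_{j1}+U_{j2})^{-1}$.

Given independent unbiased estimates $\hat\theta_{jk}$ of the group locations, with variances $U_{jk}$, the best linear unbiased estimate of $\delta$ would be

$$\hat\delta=\frac12\left[\hat\theta_{01}-\hat\theta_{02}-\frac{U_{01}-U_{02}}{U_{01}+U_{02}+R}\big(\hat\theta_{01}+\hat\theta_{02}-2\hat d\big)\right]. \tag{6}$$

Here $0/0=0$, and $\hat d=d$ in the K-model. In the M-model, $2\hat d$ is the inverse-variance weighted average of the past sums $\hat\theta_{j1}+\hat\theta_{j2}$. The variance of (6) would be

$$\mathcal V=\frac14\left[U_{01}+U_{02}-\frac{(U_{01}-U_{02})^2}{U_{01}+U_{02}+R}\right].$$

To turn (6) into an estimator, do the following in each group.

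1. Compute $\mu=\bar y-Nm$, and flag the observations that are at most $\mu+2\ell\sqrt v$.
2. Use the number of flagged observations in place of $J$.
3. Let $\hat\theta$ be the weighted average of $\mu$, with weight $1/v$, and the flagged observations, with weight $1/\epsilon^2$ each. If $\epsilon=0$, average the flagged observations when there are any, and use $\mu$ otherwise.

**Theorem 2.** Fix $B$, and let $N,P\to\infty$ with $Pq_k^N=O(1)$ for $k=1,2$ and $\epsilon^2=O(N/P)$. In each model, both the minimax MSE and the MSE of this estimator equal $(1+o(1))\,\mathrm E\,\mathcal V$.

For symmetric traffic and $\epsilon=0$, the identity $1/(1+v/R)=\int_0^1s^{v/R}ds$ gives

$$\rho_K\sim\frac{vp^2}{2},\qquad \rho_S\sim\frac{vp}{2},\qquad \rho_M\sim\frac{vp^2}{2}+\frac{vp(1-p)}{2}\int_0^1\big(2p(1-p)s+p^2\sqrt s\big)^B\,ds .$$

Thus $\rho_S/\rho_K\sim\exp(Pq^N)$. Knowing the fixed delay can reduce the MSE by an arbitrarily large factor even under symmetric traffic, because a lucky packet in either direction then suffices. The integral is at most $(1-(1-p)^2)^B$, so past blocks close the limiting gap geometrically when $p<1$.

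## V. Minimax MSE versus the Number of Nodes

Assume symmetric traffic and exact timestamps, and let $\rho(N)=V(N,P)/2$ be the S-model minimax MSE. For fixed $P$, (5) gives $\rho(N)/N\to\sigma^2/(2P)$. The slope in the bound $\rho(N)\ge N\rho(1)$ of [1] is only $O((1-q)^P)$.

For large $P$, (5) also locates the transition. The ratio $2P\rho(N)/(N\sigma^2)$ rises from near 0 to near 1 within a bounded number of switches around

$$N^*=\frac{\log P}{\log(1/q)}.$$

Suppose now that ideal boundary clocks divide the path into $n$ segments of $N_1,\dots,N_n\ge1$ switches, each running $P$ exchanges. The end-to-end offset is the sum of the segment offsets. By independence, its minimax MSE is $\sum_i\rho(N_i)$.

**Corollary 2.** Fix $n\ge2$. Let $P\to\infty$ and $L/N^*\to x\in(1,\infty)$. Then

$$\frac{n\rho(L)}{\min\limits_{N_1+\dots+N_n=nL}\sum_i\rho(N_i)}\longrightarrow\frac{nx}{nx-n+1}.$$

An asymptotically best design has $n-1$ segments slightly shorter than $N^*$, and one long segment. As $x\downarrow1$, the loss from equal spacing approaches $n$. No larger loss is possible, since $\rho$ is nondecreasing and some $N_i\ge L$. In particular, $\rho$ is not convex for large $P$, although $\rho(N)/N$ is nondecreasing.

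## VI. Comparison with Conventional Estimators

We keep the setting of Section V. Following [1], we compensate the bias of each conventional filter. A filter is *asymptotically minimax* if the ratio of its MSE to $\rho$ tends to one.

**Corollary 3.** Let $N\to\infty$ with $P=P_N\ge2$.

(a) The sample mean is asymptotically minimax if and only if $Pq^N\to0$.

(b) The sample minimum is asymptotically minimax if and only if $PN^4q^{2N}\to\infty$.

(c) For $P=\lceil q^{-N}N\log(1/q)\rceil$, both filters exceed the minimax MSE by a factor of at least $c\,q^{-N}/N^4$.

For a given large $P$, the mean is therefore optimum beyond about $N^*$ switches, while the minimum is optimum only up to about $N^*/2$. Between these lengths almost every block contains a lucky packet. The MSE of the minimum comes from the rare blocks that do not, and the switching estimator detects most of those blocks.

## VII. Conclusions

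On long cascades with independent cross traffic, the minimax MSE under the S-model has a closed form valid for every number of exchanges. One comparison between the sample minimum and the sample mean, together with a check for ties, attains it.

The results have three limitations. We give no convergence rate in $N$, and the simulations in [1] indicate that 20 switches are too few for some packet size mixtures. Theorem 1 assumes exact timestamps, which matters when $Pq^N$ is large. Timestamp errors and the K- and M-models are covered only for bounded $Pq^N$.

## Appendix

Below, $\eta\in(0,1)$ is fixed while $N\to\infty$, and is then sent to zero. Constants may depend on $\eta$.

### Proof of Lemma 1

(a) Let $\nu$ be the law of $X$. Extend $u$ by zero and take its right-continuous version. By assumption (ii), its distributional derivative satisfies $u'\le C\nu$. Since $u\ge0$, it follows that $u$ has bounded variation. Splitting according to the first busy switch gives

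$$(1-q^N)g=\sum_{j=1}^Nq^{j-1}\,u*\nu^{*(N-j)}.$$

We have $q^{j-1}\nu^{*(N-j+1)}\le\nu^{*N}$. Hence $g'\le CNg$ on $(0,\infty)$, which is the first claim. The same sum gives $(1-q^N)g(0+)=a$ and $(1-q^N)g\ge Nq^{N-1}u$. The second claim follows.

(b) For integrable $f\ge0$, define $D_f$ in the same way as $D$, and let $I(f)=\int f'^2/f$ be the Fisher information. Both are homogeneous and subadditive in $f$, and neither increases under convolution with a probability law. Moreover,

$$D_f(h)\le h\,\mathrm{TV}(f),\qquad D_f(h)\le h^2I(f)/4,$$

where TV denotes total variation.

Write $(1-q^N)g=f_1+f_2+f_3$, according to whether one, two, or at least three switches are busy. The term $f_1=Nq^{N-1}u$ contributes at most $Cah$.

Next, $f_2=\binom N2q^{N-2}\phi$, where $\phi=u*u$ is absolutely continuous with integrable derivative. We have

$$\frac{D_\phi(h)}h=\int\frac{|\phi(w+h)-\phi(w)|}{h}\cdot\frac{|\sqrt{\phi(w+h)}-\sqrt{\phi(w)}|}{\sqrt{\phi(w+h)}+\sqrt{\phi(w)}}\,dw .$$

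As $h\to0$, the first factor tends to $|\phi'|$ in $L^1$. The second is at most 1 and tends to 0 where $\phi>0$, while $\phi'=0$ almost everywhere on $\{\phi=0\}$. So the integral tends to 0. It is also bounded by $\mathrm{TV}(\phi)$. Thus $f_2$ contributes at most $N\omega(h)ah$.

It remains to show that $\limsup NI(f_3)\le\sigma^{-2}$. We use two published results.

- A sum of three independent variables with densities of bounded variation has finite Fisher information [14, Prop. 4.1].
- If i.i.d. variables have variance $s^2<\infty$ and some partial sum has finite Fisher information, then the $j$th partial sum has Fisher information $(1+o(1))/(js^2)$ as $j\to\infty$ ([15]; see also [14, eq. (1.2)]).

Fix $n$ with $2q^n<1$, and form $\lfloor N/n\rfloor$ disjoint runs of $n$ switches. Let $Y$ be the delay of a run, conditioned on being positive. Its density has bounded variation by the sum in part (a).

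Outside an event of probability exponentially small in $N$, at least a fraction $1-2q^n$ of the runs have positive delay. In that case, condition on which runs these are, and apply both results to $Y$. On the exceptional part of $f_3$, condition on the set of busy switches. The first result bounds the conditional Fisher information by a constant. Subadditivity now gives

$$\limsup_N NI(f_3)\le\frac{n}{(1-2q^n)\operatorname{var}Y}.$$

Since $\operatorname{var}Y=n\sigma^2+O(n^2q^n)$, letting $n\to\infty$ completes the proof. ∎

### Proof of Lemma 2

Center $T$ at the midpoint of its two means. By the Cauchy–Schwarz inequality,

$$h^2=\Big(\int T\,(dQ_1-dQ_0)\Big)^2\le 2H^2\int T^2(dQ_0+dQ_1)=H^2(4\operatorname{var}T+h^2).\qquad∎$$

### Proof of Theorem 1

**Preliminaries.** Set $\theta=0$. Let $M=\min_iw_i$ and $\Delta=\bar w-Nm$, and let $J$ count the zero delays. Write $\mathrm E_j$ and $\Pr_j$ for conditioning on $J=j$. Then $\Pr(J=0)=p$ and $\Pr(J=1)=p\lambda$, where $\lambda=Pq^N/(1-q^N)$.

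Under $\Pr_0$, the $w_i$ are i.i.d. with density $g$. Write $\Delta=\Delta_0+\beta$, where $\beta=Nmq^N/(1-q^N)$. Then

$$\mathrm E_0\Delta_0=0,\qquad \mathrm E_0\Delta_0^2\sim v,\qquad \mathrm E_0\Delta_0^4=O(v^2),\qquad 0\le\frac{\beta}{\sqrt v}\le\frac{Cz}{N\sqrt\ell}. \tag{7}$$

We also use that $\gamma(z)/z^3$ is decreasing, and that

$$\gamma(z)/r^2\asymp v\ell\min(z,z^{-2}). \tag{8}$$

Hence $\Phi\sim v$ if $z\ell\to0$, and $\Phi\sim\gamma(z)/r^2$ if $z\ell\to\infty$.

For uniformity in $P$, it suffices to treat an arbitrary sequence $(N,P)$ with $N\to\infty$, passing to subsequences as needed. We may assume that $z$ and $z\ell$ converge in $[0,\infty]$, and that one of two cases holds throughout.

*Small samples:* $P\le q^{-N/2}$. Then $p\to1$, $\ell=O(N)$, and $z$ is exponentially small in $N$. Choose $s$ with $\mathrm Ee^{-sX}\le q^{3/4}$. Since $\ell\sqrt v=o(N)$, Chernoff's bound and a union bound give

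$$\Pr(M\le4\ell\sqrt v)\le e^{-cN}. \tag{9}$$

*Large samples:* $P>q^{-N/2}$. Then $\ell\ge cN$ and $Nt=e^{-(1/2-o(1))\ell}$. Let $\bar G(x)=\int_x^\infty g$. By Lemma 1(a), the density of $M$ under $\Pr_0$ satisfies

$$f_M(x)=Pg(x)\bar G(x)^{P-1}=(1+o(1))\,re^{-rx}, \tag{10}$$

uniformly for $0<x\le A\min(t,1/r)$, for each fixed $A$.

**Lower bound.** Let $T$ be the best shift invariant estimator. Then

$$V/p\ge \mathrm E_0T^2+\lambda \mathrm E_1T^2. \tag{11}$$

*Step 1: the Gaussian term.* Suppose $z\ell=O(1)$. In both cases above, $Nr\sqrt v=Nz/\sqrt\ell\to0$. Lemma 1(b) therefore gives $PD(\eta\sqrt v)\le\eta^2/4+o(1)$.

Let $T_0$ be the best shift invariant estimator for noise density $g$. Squared Hellinger distance is subadditive over products, so Lemma 2 yields $\mathrm E_0T_0^2\ge(1-\eta^2/4-o(1))v$. Since $\Delta_0$ is shift invariant, (2) and (7) give

$$\mathrm E_0T_0^2\sim v,\qquad \mathrm E_0(T_0-\Delta_0)^2=o(v). \tag{12}$$

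As $\mathrm E_0T^2\ge\mathrm E_0T_0^2$, this proves the lower bound when $z\ell\to0$. That includes small samples.

*Step 2: the cost of a false lucky packet.* For large samples, put $x_*=\min\{(1-\eta)t,\,1/(\eta r)\}$. We claim that

$$\mathrm E_0[T^2;M\le x_*]+\lambda\mathrm E_1T^2\ge(1-o(1))\,\gamma(rx_*)/r^2. \tag{13}$$

By symmetry and invariance, $T=M-\psi(\mathbf s)$, where $\mathbf s$ lists the excesses of the other $P-1$ observations over $M$. Under $\Pr_1$, we have $M=0$, and the excesses are i.i.d. with density $g$. Under $\Pr_0$ given $M=x$, they are i.i.d. with density

$$g_x(s)=g(s+x)/\bar G(x),\qquad s>0.$$

Let $\Lambda=\prod_ig_x(s_i)/g(s_i)$. The following estimates are uniform in $0<x\le x_*$.

By Lemma 1(a), $g_x\le(1+o(1))g$. Hence $\xi=\sqrt{g/g_x}-1\ge-o(1)$. Let $H^2=2-2\int\sqrt{gg_x}$. Then $H^2\le D(x)$, because $g_x(s)\ge g(s+x)$ for $s>0$. Under $g_x$, we have $\mathrm E\xi=-H^2/2$ and $\mathrm E\xi^2\le H^2$. Taylor's theorem gives

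$$(g_x/g)^\eta=(1+\xi)^{-2\eta}\le1-2\eta\xi+(1+o(1))\,\eta(2\eta+1)\xi^2 .$$

Taking expectations and multiplying over the excesses,

$$\mathrm E_0[\Lambda^\eta\mid M=x]\le\exp\{(2+o(1))\,\eta(1+\eta)PD(x)\}.$$

Now $rx\le1/\eta$, $\omega(x)\to0$ and $\ell\ge cN$. So Lemma 1(b) gives $PD(x)\le((1-\eta)^2+o(1))\ell/4$.

Put $b=tf_M(x)/\lambda$. By (10), $b=O(Nt)\le e^{-(1/2-o(1))\ell}$. Since $(1+\eta)(1-\eta)^2<1$, we conclude that

$$\mathrm E_0[(b\Lambda)^\eta\mid M=x]\to0. \tag{14}$$

A change of measure gives $\mathrm E_1T^2\ge\mathrm E_0[\psi^2/\Lambda\mid M=x]$ for each $x$. Since $x_*\le t$, the left side of (13) is at least

$$\int_0^{x_*}f_M(x)\,\mathrm E_0\Big[(x-\psi)^2+\frac{\psi^2}{b\Lambda}\,\Big|\,M=x\Big]dx .$$

For $y>0$ and every real $\psi$,

$$(x-\psi)^2+\frac{\psi^2}{y}\ge\frac{x^2}{1+y}\ge x^2(1-y^\eta).$$

With (10) and (14), this proves (13).

*Step 3: combining the terms.* We have

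$$\gamma(rx_*)\ge\min\{(1-\eta)^3,\gamma(1/\eta)/2\}\,\gamma(z),$$

and the factor in front of $\gamma(z)$ tends to 1 as $\eta\to0$. If $z\ell\to\infty$, the lower bound follows from (11) and (13).

Suppose instead that $z\ell$ has a finite positive limit. Then $\Pr_0(M\le x_*)\to0$, so (7) and (12) give $\mathrm E_0[T_0^2;M\le x_*]=o(v)$. Apply (2), and use $(T-T_0)^2\ge(1-\eta)T^2-T_0^2/\eta$ on $\{M\le x_*\}$. We obtain

$$\mathrm E_0T^2\ge(1-o(1))v+(1-\eta)\mathrm E_0[T^2;M\le x_*].$$

Together with (11) and (13), this gives $V\ge(1-o(1))p\Phi$.

**Upper bound.** Let $\mathcal E$ be the error of the switching estimator. If $M>0$ and the minimum is selected, then almost surely $M\le\Delta+t$. Hence

$$\mathcal E^2\le\Delta^2+M^2\mathbf 1\{M\le(1+\eta)t\}+(1+1/\eta)^2\Delta^2\mathbf 1\{\Delta>\eta t\}. \tag{15}$$

For small samples, take unconditional expectations. The first term gives $v$. The second is $o(v)$ by (9). The third is $O(\mathrm E\Delta^4/t^2)=O(v/\ell)$. This settles that case, and we assume large samples from now on.

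*Step 4: a tail bound.* For $j\in\{0,1\}$ and $\alpha\in\{1/2,1\}$, we claim that

$$\mathrm E_j[\Delta^2;\Delta<-\alpha t]\le Ct^2\exp(-\alpha^2\ell/2-cz/N). \tag{16}$$

Put $x=\alpha t/(N\sigma^2)$. Then $Nx\to0$ and $\ell x\to0$. Expanding the cumulant generating function of $X$ gives

$$\mathrm Ee^{-Px\Delta}=\exp(\alpha^2\ell/2+O(\ell x)).$$

Tilting the law of $W$ by $e^{-xW}$ changes its atom to

$$\tilde q=\frac{q^N}{\mathrm Ee^{-xW}}=q^N\big(1+(1+o(1))Nmx\big).$$

In particular, $P(\tilde q-q^N)\ge cz/N$. Therefore

$$\mathrm E_je^{-Px\Delta}=\mathrm Ee^{-Px\Delta}\Big(\frac{\tilde q}{q^N}\Big)^j\Big(\frac{1-\tilde q}{1-q^N}\Big)^{P-j}\le C\exp(\alpha^2\ell/2-cz/N).$$

For large $N$ we have $Px\cdot\alpha t=\alpha^2\ell\ge2$, so $y^2e^{-Pxy}$ decreases for $y\ge\alpha t$. Thus $\Delta^2\mathbf 1\{\Delta<-\alpha t\}\le t^2e^{-\alpha^2\ell}e^{-Px\Delta}$, and (16) follows.

*Step 5: samples with a lucky packet.* If $J\ge2$, then $\mathcal E=0$. If $J=1$, then $\mathcal E=\Delta\mathbf 1\{\Delta<-t\}$. We have $\lambda e^{-\ell/2}\le CzN^{-7/2}$. By (8) and (16),

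$$\frac{\lambda\mathrm E_1\mathcal E^2}{\Phi}\le CN^{-7/2}\max(1,z^3)e^{-cz/N}=O(N^{-1/2}).$$

It remains to prove that $\mathrm E_0\mathcal E^2\le(1+o(1))\Phi$.

*Step 6: no lucky packet, $z$ bounded.* By (7), (10) and (15),

$$\mathrm E_0\mathcal E^2\le(1+o(1))\big[v+(1+\eta)^3\gamma(z)/r^2\big].$$

This suffices, since $v-ve^{-z}\le vz=o(\gamma(z)/r^2)$ by (8).

*Step 7: no lucky packet, $z\to\infty$.* Here $\Phi\sim2/r^2$. The mean is selected only if $\Delta<M-t$. If also $\Delta\ge0$, then $\mathcal E^2\le M^2$. If instead $\Delta<0$, then $|\Delta|\le|\Delta_0|$, and either $M>t/2$ or $\Delta<-t/2$. Hence

$$\mathcal E^2\le M^2+\Delta_0^2\mathbf 1\{M>t/2\}+\Delta^2\mathbf 1\{\Delta<-t/2\}. \tag{17}$$

By Lemma 1(a), $g\ge(1-\eta)a$ on an interval $(0,x_0]$ that does not depend on $N$. So $\Pr_0(M>x)\le e^{-(1-\eta)rx}$ on this interval. Also,

$$\mathrm E_0[M^2;M>x_0]\le\mathrm E_0[w_1^2]\,\bar G(x_0)^{P-1}\le CN^2e^{-cr}=o(r^{-2}),$$

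because $r=z/t\ge e^{cN}$. Therefore

$$\mathrm E_0M^2\le(2+o(1))/r^2. \tag{18}$$

By (7) and the Cauchy–Schwarz inequality, the second term of (17) has expectation $O(ve^{-cz})$. This is $o(r^{-2})$, since $r^2v=z^2/\ell$. By (16), $r^2$ times the expectation of the third term is at most

$$Cz^2e^{-\ell/8-cz/N}\le CN^2e^{-\ell/8}\to0.$$

This completes the upper bound. ∎

### Proof of Corollary 1

Subtracting its bias from a switching estimator leaves it shift invariant. Its squared bias is therefore at most its MSE minus $V_k$, which is $o(V_k)$ by Theorem 1. The two directions are independent, so the cross term in the MSE of the half difference is $o(V_1+V_2)$. ∎

### Proof of Theorem 2

With probability bounded away from zero, no group has a lucky packet. Hence $\mathrm E\mathcal V\asymp N/P$. In each direction we also have $\ell=O(N)$ and $Nr\sqrt v\to0$.

*Lower bound.* Let $T$ be shift invariant, and condition on the set of lucky packets. The conditional law of $T-\delta$ does not depend on the parameters. We may assume $\mathcal V>0$.

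The weights $\alpha_{jk}$ in (6) minimize $\sum\alpha_{jk}^2U_{jk}$ subject to unbiasedness. By the Lagrange conditions, some change of parameters moves each group location by $\alpha_{jk}U_{jk}$. It therefore moves $\delta$ by $\mathcal V$.

Scale this change by $\eta/\sqrt{\mathcal V}$. The resulting group shifts $h_{jk}$ vanish when $U_{jk}=0$, and satisfy $\sum h_{jk}^2/U_{jk}=\eta^2$ over the other groups. In particular, $|h_{jk}|\le\sqrt{v_k}$.

A packet that is not lucky contributes at most $D_k(|h_{jk}|)$ to the squared Hellinger distance. A lucky packet contributes at most $h_{jk}^2/(4\epsilon^2)$, or zero if $\epsilon=0$. By Lemma 1(b), the total is at most $\eta^2/4+o(1)$, uniformly over the lucky set. Lemma 2 bounds the conditional variance of $T$ below by $(1-\eta^2/4-o(1))\mathcal V$. Averaging proves the lower bound.

*Upper bound.* First consider an oracle version of the estimator, which flags exactly the lucky packets. In one group, with timestamp errors $n_i$, its error is

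$$\frac Uv(\Delta+\bar n)+\frac{U}{\epsilon^2}\sum_{i\text{ lucky}}n_i,$$

where the last term is absent if $\epsilon=0$. We have $\mathrm E\bar n^2=\epsilon^2/P=o(v)$.

Given the lucky set, $\Delta$ has variance at most $(1+o(1))v$ and mean

$$\frac{Nm(Pq^N-J)}{P(1-q^N)}.$$

This mean has second moment $O(N^2q^N/P)=o(v)$. So, up to a term of mean square $o(v)$, the group error is conditionally centered with variance at most $(1+o(1))U$. The groups are independent and $|\alpha_{jk}|\le1$. Hence the oracle has MSE at most $(1+o(1))\mathrm E\mathcal V$.

Now put $s=\ell\sqrt v$. The actual flags in a group are correct unless one of three events occurs.

- $|\Delta+\bar n|>s$. This has probability $O(\ell^{-8})$, by the eighth moment.
- Some $|n_i|>s$. This has probability at most $2Pe^{-c\ell^2}$.
- Some $w_i\in(0,4s]$. For small samples, (9) applies. For large samples, Lemma 1(a) bounds the probability by $CPas=O(Ns)$. Either bound is exponentially small in $N$.

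Thus some flag is wrong with probability $O(\ell^{-8})$.

Each group error is at most $|\Delta+\bar n|+2s+\max_i|n_i|$ in absolute value, so its fourth moment is $O(\ell^4v^2)$. By the Cauchy–Schwarz inequality, wrong flags add only $O(\ell^{-2}N/P)$ to the MSE. ∎

### Proof of Corollary 2

Measure MSE in units of $N^*\sigma^2/(2P)$, and take $\eta<x-1$. By (5), a segment with $N_i\ge(1+\eta)N^*$ costs $(1+o(1))N_i/N^*$. A segment with $N_i=\lfloor(1-\eta)N^*\rfloor$ costs $o(1)$.

Equal spacing therefore costs $nx+o(1)$. In any division, at most $n-1$ segments are shorter than $(1+\eta)N^*$, so the cost is at least $nx-(n-1)(1+\eta)-o(1)$. Taking $n-1$ segments of length $\lfloor(1-\eta)N^*\rfloor$ costs $nx-(n-1)(1-\eta)+o(1)$. Let $\eta\to0$. ∎

### Proof of Corollary 3

By symmetry, it suffices to compare $v$ and $\operatorname{var}M$ with $V$. Part (a) follows from (5). For the other parts we use

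$$p(1-p)\,\mathrm E_0M^2\le\operatorname{var}M\le p\,\mathrm E_0M^2. \tag{19}$$

(b) The condition $PN^4q^{2N}\to\infty$ is equivalent to $z\to\infty$. It is sufficient by (18), (19) and Theorem 1. If it fails, one of the following holds along a subsequence.

*Case 1: $z\to z_0\in(0,\infty)$.* Then $p\to0$, and (10) gives

$$\liminf r^2\mathrm E_0M^2\ge2>\gamma(z_0)=\lim r^2\Phi.$$

By (19), the minimum is not asymptotically minimax.

*Case 2: $z\to0$ and $\liminf Pq^N>0$.* Then (10) gives $\mathrm E_0M^2\ge(1-o(1))t^2$, while $\Phi=o(t^2)$. Hence $\operatorname{var}M/V\to\infty$.

*Case 3: $Pq^N\to0$.* Here the mean is asymptotically minimax. If the minimum were too, (2) would give $\operatorname{var}(\bar w-M)=o(v)$.

Let $\chi(x)=\mathrm E[\bar w-M\mid w_1=x]$. Projection onto functions of single observations gives $\operatorname{var}(\bar w-M)\ge P\operatorname{var}\chi(w_1)$. For $P\ge2$,

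$$\chi'(x)=\frac1P-\Pr(W>x)^{P-1}\ge\frac1{2P}\qquad\text{whenever }\Pr(W>x)\le\tfrac14 .$$

By the central limit theorem, this range contains two intervals at distance $\sigma\sqrt N$, each with probability bounded away from zero. Thus $\operatorname{var}\chi(w_1)\ge cN/P^2$. So $\operatorname{var}(\bar w-M)\ge cv$, a contradiction.

(c) Here $p\le q^N$, $v\asymp q^N$ and $r\asymp N^2$, and (4) gives $V\sim pv$. The mean loses a factor $(1+o(1))/p$. By Lemma 1(a), $g\le2a$ on $(0,1/r]$, so $\Pr_0(M>1/r)\ge(1-2/P)^P\ge c$. By (19), $\operatorname{var}M\ge cp/N^4$. Dividing by $V$ proves the claim. ∎
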